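# CRITICAL MODULI OF CONTINUITY FOR SELF-ADAPTIVE ITERATIVE SCHEMES FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong and Dang solve strongly monotone, boundedly Lipschitzian variational inequalities over common fixed points of nonexpansive mappings by a scheme whose step is a secant quotient between the iterate and an auxiliary orbit. We ask how much continuity makes this scheme converge for all constraints and all permitted parameters. For arbitrary starting points, no modulus weaker than the Lipschitz one suffices, even on the line. If the auxiliary orbit starts at a feasible point, the answer depends on the dimension: in $\mathbb R^n$, $n\ge2$, the modulus $r^{1/2}\log^{-b}(1/r)$ suffices exactly when $b>1/2-1/n$. For feasible starts we also obtain exact integral criteria in dimension one, in infinite dimension and for gradients. Finally, replacing the orbit by two stationary points gives strong convergence for every everywhere defined strongly monotone mapping (to the generalized solution if the mapping is discontinuous).

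*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65K15.

*Keywords and phrases:* Hybrid steepest descent; secant step; modulus of continuity; convexly separated sequences.

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space, $T_1,\dots,T_m$ are nonexpansive mappings on $H$ with $C=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$, and $F:H\to H$ is $\eta$-strongly monotone. We seek a point
$$p_*\in C\quad\text{with}\quad\langle Fp_*,p-p_*\rangle\ge0\quad\forall p\in C.\tag{1}$$
For Lipschitzian $F$, Yamada's hybrid steepest-descent method [14] solves (1) without projecting onto $C$. It uses parameters subject, among other conditions, to

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

He, Liu and Qin [10] treated boundedly Lipschitzian $F$ and $m=1$ by estimating the constants of $F$ along an auxiliary orbit. Buong and Dang [5] simplified their step and extended the method to block operators $S_k$ built from the $T_i$. Their scheme is
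$$x^{k+1}=S_k\big(x^k-t_k\mu(x^k,y^k)Fx^k\big),\qquad \mu(x,y)=\frac{\langle Fx-Fy,x-y\rangle}{\|Fx-Fy\|^2},\tag{2}$$
where $y^1=x^0\ne x^1$ and $y^{k+1}=S_ky^k$. It converges strongly under (t) when $F$ is boundedly Lipschitzian. The quotient $\mu$ is that of Barzilai and Borwein [2], with the previous iterate replaced by $y^k$.

Other methods avoid Lipschitz continuity in different ways. Bruck [4] used local boundedness of monotone operators to obtain local convergence for equations. Cegielski, Gibali, Reich and Zalas [6], following Fukushima, used normalized steps in $\mathbb R^n$, assuming continuity near $C$ and a condition at infinity. Kha and Khanh [12] use projections onto $C$ and assume that $F$ is bounded on $C$. Díaz Millán [8] treats maximal monotone operators with an oracle for the Minty gap. None of these works concerns the step in (2).

Formula (2) makes sense for every strongly monotone $F$, so one may ask which moduli of continuity $\omega$ of $F$ guarantee its convergence. To our knowledge this question has not been studied. Put
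$$\mathcal I_q(\omega)=\int_0^1\Big(\frac{\omega(r)}r\Big)^q dr,\qquad \omega_b(r)=r^{1/2}\Big(\log\frac1r\Big)^{-b}\quad\text{for small }r.$$
Theorems 3.7 and 3.8 show that the following conditions are necessary and sufficient for convergence for all families $\{T_i\}$ and all permitted parameters.

| Starting point | Setting | Condition |
|---|---|---|
| $x^0$ arbitrary | any $H$ | $\omega(r)/r$ bounded |
| $x^0\in C$ | $\dim H=\infty$ | $\mathcal I_2(\omega)<\infty$ |
| $x^0\in C$ | $H=\mathbb R^n$, $n\ge2$, $\omega=\omega_b$ | $b>1/2-1/n$ |
| $x^0\in C$ | $F$ a gradient, $\dim H\ge2$ | $\mathcal I_{3/2}(\omega)<\infty$ |
| $x^0\in C$ | $H=\mathbb R$ | $\mathcal I_1(\omega)<\infty$ |

The third line is the main result. The scheme slows down where $Fx-Fx^0$ is large and almost orthogonal to $x-x^0$. Monotonicity forces the directions in which this happens at different scales to be convexly separated, and the dimension limits the number of such directions.

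The analysis also shows how to remove the obstruction. If $y^k$ is whichever of $x^0,x^1$ is farther from $x^k$, the scheme needs neither continuity of $F$ nor boundedness on bounded sets (Theorem 3.9).

Section 2 collects the tools, Section 3 contains the results and their proofs, and Section 4 gives an application and an exactly solvable example.

## 2. Preliminaries

The letter $c$ denotes positive constants that may change from line to line. We write $a_+=\max\{a,0\}$ and $\kappa(a)=\min\{a_+,1\}$, and use the following terms.

- A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. The function $\psi(r)=r/\omega(r)$ is then nondecreasing.
- $F$ is *boundedly $\omega$-continuous* if $\|Fx-Fy\|\le c_B\,\omega(\|x-y\|)$ on each bounded set $B$. This depends only on the values of $\omega$ near $0$.
- A positive sequence $\{h_k\}$ is *sparse* if $\omega(h_{k+1})\le\omega(h_k)/16$ and $\psi(h_{k+1})\le\psi(h_k)/16$. In that case $h_{k+1}\le h_k/256$.
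- A sequence $u_1,\dots,u_M$ is *$\lambda$-convexly separated* (cf. [1]) if each point is at distance at least $\lambda$ from the convex hull of its predecessors. Equivalently, there are unit vectors $\nu_l$ with $\langle\nu_l,u_l-u_j\rangle\ge\lambda$ for $j<l$.

**Lemma 2.1** ([3, 13]). *The mapping $F$ is locally bounded, and there are $p_*\in C$ and $v_*\in H$ such that*
$$\langle v_*,p-p_*\rangle\ge0\quad(p\in C),\qquad \langle Fx-v_*,x-p_*\rangle\ge\eta\|x-p_*\|^2\quad(x\in H).\tag{3}$$

Indeed, let $A-\eta I$ be a maximal monotone extension of $F-\eta I$. Since $A$ has full domain, it is locally bounded, and its sum with the normal cone of $C$ is maximal and strongly monotone. Take for $p_*$ the zero of this sum.

Testing (3) at the midpoint of two candidates shows that $p_*$ is unique. We call it the *generalized solution*. By (3), any solution of (1) equals $p_*$. If $F$ is continuous, then $A=F$ and $p_*$ solves (1).

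The next lemma uses the classical method of disjoint caps.

**Lemma 2.2.** *Let $d\ge1$.*

(i) *For $\lambda\le1$, a $\lambda$-convexly separated sequence in $[-1,1]^d$ has at most $c\lambda^{-(d+1)/2}$ terms, where $c=c(d)$.*

(ii) *There is $c_d\in(0,1/8]$ such that, for every $M$, the unit ball of $\mathbb R^d$ contains a $c_dM^{-2/(d+1)}$-convexly separated sequence of length $M$.*

*Proof.* (i) The cap $\{u:\|u-u_l\|\le1,\ \langle\nu_l,u-u_l\rangle>1-\lambda\}$ misses the unit ball around $u_j$ for every $j<l$. So these caps are disjoint. They lie in $[-2,2]^d$, and each has volume at least $c\lambda^{(d+1)/2}$.

(ii) Let $\lambda\le1/8$. On each sphere of radius $1/2+i\lambda\le1$, $i\ge0$, choose at least $c\lambda^{-(d-1)/2}$ points with mutual distances at least $2\sqrt\lambda$. List all these points by nondecreasing norm. The vectors $\nu_l=u_l/\|u_l\|$ show that the list is $\lambda$-convexly separated. It has at least $c\lambda^{-(d+1)/2}$ terms, which gives the assertion. □

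We also need a standard discretization of concave functions (cf. [9]).

**Lemma 2.3.** *Every sparse sequence satisfies*
$$\sum_k\omega(h_k)\min\{1,r/h_k\}\le3\omega(r)\qquad(r>0).\tag{4}$$
*If $q>1$ and $\mathcal I_q(\omega)=\infty$, there is a sparse sequence with $\sum_k\omega(h_k)^qh_k^{1-q}=\infty$.*

*Proof.* For (4), sum separately over $h_k\le r$ and $h_k>r$. Each part is dominated by a geometric series with first term $\omega(r)$ and ratio $1/16$.

If $\mathcal I_q(\omega)=\infty$, then $\psi(0+)=0$. Put $h_1=1$, and choose $h_{k+1}<h_k$ so that the larger of $\omega(h_{k+1})/\omega(h_k)$ and $\psi(h_{k+1})/\psi(h_k)$ equals $1/16$. The integral of $(\omega(r)/r)^q$ over $[h_{k+1},h_k]$ is at most $c\,\omega(h_{k+1})^qh_{k+1}^{1-q}$ if the first ratio equals $1/16$, and at most $c\,\omega(h_k)^qh_k^{1-q}$ if the second does. Summing over $k$ finishes the proof. □

## 3. Main results

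We consider the following scheme.

**Step 1** Choose $x^0\ne x^1$ in $H$, a sequence $\{t_k\}$ satisfying (t), an integer $s\ge1$, a number $\underline w>0$ and an interval $[\underline\alpha,\overline\alpha]\subset(0,1)$. Put $y^1=x^0$ and $k=1$.

**Step 2** Cover $\{1,\dots,m\}$ by nonempty blocks $L^{k,1},\dots,L^{k,s}$. Put $S_k=U_s^k\cdots U_1^k$, where
$$U_j^k=(1-\alpha_k)I+\alpha_k\sum_{i\in L^{k,j}}w_i^{k,j}T_i,\qquad w_i^{k,j}\ge\underline w,\quad\sum_iw_i^{k,j}=1,\quad\alpha_k\in[\underline\alpha,\overline\alpha].$$

**Step 3** Put $\mu_k=\mu(x^k,y^k)$ if $x^k\ne y^k$, and $\mu_k=\mu_{k-1}$ otherwise. Compute
$$\gamma_k=t_k\mu_k,\qquad z^k=x^k-\gamma_kFx^k,\qquad x^{k+1}=S_kz^k.$$

**Step 4** Define $y^{k+1}$ by one of the following rules, the same for all $k$. Then increase $k$ and go to Step 2.

(A) $y^{k+1}=S_ky^k$.

(B) $y^{k+1}=x^0$.

(C) $y^{k+1}$ is a point of $\{x^0,x^1\}$ farthest from $x^{k+1}$.

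Rule (A) gives the scheme of [5]. It coincides with (B) when $x^0\in C$. Strong monotonicity gives, for $x\neq y$,
$$\frac{\eta\|x-y\|^2}{\|Fx-Fy\|^2}\le\mu(x,y)\le\frac{\|x-y\|}{\|Fx-Fy\|}\le\frac1\eta.\tag{5}$$

The mappings $S_k$ are nonexpansive and fix $C$ pointwise. They also have the following property.

(S) If $p\in C$, $\{z_l\}$ is bounded and $\|z_l-p\|^2-\|S_{k_l}z_l-p\|^2\to0$, then every weak cluster point of $\{z_l\}$ lies in $C$.

To see this, apply to each factor of $S_{k_l}$ the inequality from the proof of [5, Lemma 3.2],
$$\|U_j^kz-p\|^2\le\|z-p\|^2-\underline\alpha(1-\overline\alpha)\underline w\sum_{i\in L^{k,j}}\|T_iz-z\|^2.$$
It shows that all intermediate points are $z_l+o(1)$, and hence that $T_iz_l-z_l\to0$ for every $i$. The demiclosedness principle [3] then gives (S).

We begin with six lemmas. The first identifies the only way in which the scheme can fail.

**Lemma 3.1.** *Suppose that $\{y^k\}$ is relatively compact and that $\{x^k\}$ does not converge strongly to $p_*$. Put $\tau_k=\gamma_k(1+\|Fx^k\|)$. Then $\sum_k\tau_k<\infty$, all weak cluster points of $\{x^k\}$ lie in $C$, and $\liminf\|x^k-y^k\|=0$. Under rule (A), $\|x^k-y^k\|\to0$.*

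*Proof.* Let $Q$ be a compact set containing $p_*$ and all $y^k$. By local boundedness there are $\beta,M>0$ such that $\|Fu\|\le M$ whenever $\mathrm{dist}(u,Q)\le\beta$. For $y\in Q$, $Fx\neq0$ and $u=y+\beta Fx/\|Fx\|$,
$$\langle Fx,x-y\rangle-\beta\|Fx\|=\langle Fx,x-u\rangle\ge\eta\|x-u\|^2-M\|x-u\|.$$
After enlarging $M$, we therefore have
$$\langle Fx,x-y\rangle\ge\beta\|Fx\|-M,\qquad\eta\|x-y\|\le\|Fx\|+M\qquad(x\in H,\ y\in Q).\tag{6}$$
Write
$$r_k=\|x^k-p_*\|,\quad N_k=\|Fx^k\|,\quad g_k=\langle Fx^k,x^k-p_*\rangle,\quad G_k=\langle Fx^k-Fy^k,x^k-y^k\rangle.$$
With $\Delta_k=\|z^k-p_*\|^2-r_{k+1}^2\ge0$, we have
$$r_k^2-r_{k+1}^2=2\gamma_kg_k-\gamma_k^2N_k^2+\Delta_k,\qquad r_{k+1}\le r_k+\tau_k.\tag{7}$$

We first show that $\{x^k\}$ is bounded. By the definition of $\mu_k$ and (6),
$$\mu_kN_k^2\le2G_k+2M^2/\eta\le2g_k+c(1+N_k).$$
If $N_k\ge\max\{1,2M/\beta\}$, then $g_k\ge\beta N_k/2$, so $\gamma_kN_k^2\le ct_kg_k$. For large $k$ this gives $r_{k+1}\le r_k$. For the remaining indices, $r_k$ and $\tau_k$ are bounded by (5) and (6). Hence $\{x^k\}$ is bounded. Since $\mu_kN_k\le\|x^k-y^k\|+M/\eta$, it follows that $\tau_k\to0$.

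Next, we claim that for each $\varepsilon>0$ there is $\delta>0$ such that
$$r_{k+1}^2\le r_k^2-\delta\tau_k\quad\text{for all large }k\text{ with }r_k\ge\varepsilon.\tag{8}$$
Otherwise, by (7), there is a subsequence along which $r_k\ge\varepsilon$ and
$$\limsup\Big(\frac{2g_k}{1+N_k}+\frac{\Delta_k}{\tau_k}\Big)\le0.$$
By (6), $N_k$ is bounded along this subsequence, and $\Delta_k=O(\tau_k)\to0$. As $\|z^k-x^k\|\le\tau_k$, property (S) puts its weak cluster points in $C$. Then (3) gives $\liminf g_k\ge\eta\varepsilon^2$ along it, a contradiction.

If $\sum\tau_k=\infty$, then (8) forces $r_k<\varepsilon$ infinitely often. Also $r_{k+1}\le\max\{r_k,\varepsilon+\tau_k\}$ for large $k$. Thus $\limsup r_k\le\varepsilon$ for every $\varepsilon$, contrary to the hypothesis.

So $\sum\tau_k<\infty$. By (7), $r_k$ converges and $\Delta_k\to0$, and (S) gives the assertion about cluster points.

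Suppose that $\liminf\|x^k-y^k\|>0$. Then $\liminf G_k>0$, and $G_k\ge\beta N_k-c$ by (6). Hence $G_k\ge c(1+N_k)$ for large $k$, and
$$\tau_k\ge t_k\,\frac{c(1+N_k)^2}{(M+N_k)^2}\ge ct_k.$$
This contradicts (t).

Finally, under (A) we have $\|x^{k+1}-y^{k+1}\|\le\|x^k-y^k\|+\tau_k$, so the lower limit is a limit. □

The next two lemmas reduce the case $x^0\in C$ to the behavior of $F$ near $x^0$. Define
$$\theta_j=\sup\Big\{\frac{\|x-x^0\|}{\mu(x,x^0)}:\ 2^{-j-1}<\|x-x^0\|\le2^{-j}\Big\}.$$

**Lemma 3.2.** *Use rule (A) with $x^0\in C$. If some tail of $\sum_j\theta_j$ is finite, then $x^k\to p_*$. This is the case if $1/\mu(x,x^0)\le\phi(\|x-x^0\|)$ near $x^0$, with $\phi$ nonincreasing and integrable near $0$.*

*Proof.* Suppose that $x^k\not\to p_*$. By Lemma 3.1, $d_k:=\|x^k-x^0\|\to0$, so $x^0\ne p_*$. Then $N_k$ is bounded, and $\liminf g_k\ge\eta\|x^0-p_*\|^2>0$ by (3). Summing (7) gives, for all $k$ beyond some $k_0$,
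$$\sum_{i\ge k}\gamma_i\le c\big(r_k^2-\|x^0-p_*\|^2\big)\le cd_k.$$
In particular $d_k>0$.

Let $K_j=\{k\ge k_0:2^{-j-1}<d_k\le2^{-j}\}$. The last inequality, applied at the first element of $K_j$, gives $\sum_{k\in K_j}\gamma_k\le c2^{-j}$. On $K_j$ we have $1/\mu_k\le2^{j+1}\theta_j$, so $\sum_{k\in K_j}t_k\le c\theta_j$. For large $k_0$ only large $j$ occur. Hence $\sum t_k<\infty$, contrary to (t).

The last assertion follows from $\theta_j\le2^{-j}\phi(2^{-j-1})$. □

**Lemma 3.3.** *Let $F$ be continuous and strongly monotone, and let $e=F0$ be a unit vector. Suppose that points $x^k$, $k\ge1$, with $\rho_k=\langle x^k,e\rangle>0$ satisfy*
$$\|x^k\|\le2\rho_k,\qquad\rho_{k+1}\le\rho_k/16,\qquad\sum_k\frac{\rho_k}{\mu(x^k,0)}=\infty.\tag{9}$$
*Then a tail of $\{x^k\}$ is generated by the scheme with rule (A), $m=s=1$, $x^0=0\in C$, and suitable $T_1$, $\alpha_k$, $t_k$. Its limit $0$ is not the solution of* (1).

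*Proof.* Discarding finitely many terms, we may assume that $0\le\langle Fx^k,e\rangle\le2$. Define a continuous curve $\Gamma:\mathbb R\to H$ as follows:

- $\Gamma(\xi)=\xi e$ for $\xi\le0$;
- $\Gamma=x^{k+1}$ on $[\rho_k/2,\rho_k]$, and $\Gamma=x^2$ on $[\rho_1,\infty)$;
- $\Gamma$ is affine on each interval $[\rho_{k+1},\rho_k/2]$.

The last interval has length at least $7\rho_{k+1}$, while $\|x^{k+1}-x^{k+2}\|\le3\rho_{k+1}$. So $\Gamma$ is $\frac12$-Lipschitzian on $[0,\infty)$.

Put $Sx=\Gamma(\langle x,e\rangle)$ and $T_1=(4S-I)/3$. On the half-space $\langle x,e\rangle\ge0$, the mapping $T_1$ is nonexpansive by the triangle inequality. On the opposite half-space it is the restriction of a linear operator of norm one. Thus $T_1$ is nonexpansive, $C=\{\xi e:\xi\le0\}$, and $\alpha_k=3/4$ gives $S_k=S$. Since $-e\in C$ and $\langle F0,-e\rangle<0$, the origin does not solve (1).

Put $b_k=\min\{1,\rho_k/(4\mu(x^k,0))\}$ and $t_k=b_k/(1+b_1+\dots+b_k)$. Since $\sum b_k=\infty$, condition (t) holds by the Abel–Dini theorem. Moreover $\gamma_k\le\rho_k/4$, so $\langle z^k,e\rangle\in[\rho_k/2,\rho_k]$ and $Sz^k=x^{k+1}$. □

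We shall apply Lemma 3.3 to mappings
$$F=e+I+\sum_kW_k,\qquad W_k0=0,\qquad\|W_kx-W_ky\|\le c\,\omega(h_k)\min\Big\{1,\frac{\|x-y\|}{h_k}\Big\},\tag{10}$$
where the $W_k$ are monotone and $\{h_k\}$ is sparse. By (4), such an $F$ is boundedly $\omega$-continuous, and it is $1$-strongly monotone. The next lemma supplies the pieces $W_k$.

**Lemma 3.4.** *For each $\Lambda\ge1$ there is a monotone mapping $B_\Lambda:\mathbb R^2\to\mathbb R^2$ such that, with $z=(\sigma,\zeta)$:*

(i) *$\|B_\Lambda z-B_\Lambda z'\|\le c\min\{1,\|z-z'\|\}$, with $c$ independent of $\Lambda$;*

(ii) *$B_\Lambda z=0$ if $\zeta\le0\le\sigma$;*

(iii) *$\langle B_\Lambda z,z\rangle=0$ if $\sigma\ge0$ and $\zeta\le\min\{1,\sigma\}$;*

(iv) *the second coordinate of $B_\Lambda(\Lambda,1)$ is $1/2$.*

*Proof.* On the half-plane $\xi\ge0$ define a bounded continuous mapping $V=(V_1,V_2)$ by
$$V(\xi,\zeta)=\begin{cases}0,&\zeta\le0,\\[2pt] \dfrac{\zeta}{\xi+\zeta}\,(-\zeta,\xi),&0<\zeta\le1,\\[8pt] \dfrac1{1+\xi}\,\big(-1,\ \xi+\kappa(\zeta-1)\big),&\zeta\ge1.\end{cases}$$
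Its partial derivatives are bounded. Put $v=1/(1+\xi)\le1$. In the regions $0<\zeta<1$, $1<\zeta<2$ and $\zeta>2$, the quadratic form of its Jacobian at a vector $(X,Y)$ equals, respectively,
$$\frac{(\zeta X-\xi Y)^2}{(\xi+\zeta)^2},\qquad v^2X^2+(2-\zeta)v^2XY+vY^2,\qquad v^2X^2.$$
All three are nonnegative, so $V$ is monotone. With $a=1+1/\Lambda$, put
$$B_\Lambda(\sigma,\zeta)=\begin{cases}\big(\Lambda^{-1}V_1,\,V_2\big)(\sigma/\Lambda,\zeta)+\kappa(\zeta-\sigma)(-1,1),&\sigma\ge0,\\[2pt] \kappa(\zeta-a\sigma)(-a,1)+\big(0,\kappa(\zeta-1)\big),&\sigma\le0.\end{cases}$$
The formulas agree on $\sigma=0$, because $V(0,\zeta)=(-\kappa(\zeta),\kappa(\zeta-1))$. Every summand is monotone on its half-plane, so $B_\Lambda$ is monotone. Every summand is also bounded and Lipschitzian uniformly in $\Lambda$, which gives (i).

For $\sigma\ge0$ and $\zeta\le\sigma$ only the term containing $V$ remains. This gives (ii)–(iv). □

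The following two lemmas determine the threshold in $\mathbb R^n$.

**Lemma 3.5.** *Let $H=\mathbb R^n$, $n\ge2$, and $b>1/2-1/n$. If $F$ is boundedly $\omega_b$-continuous, then $\sum_{j\ge1}\theta_j<\infty$ for every $x^0$.*

*Proof.* Translate so that $x^0=0$, and put $W=F-F0$. The constants below depend only on $F$, $b$ and $n$.

We need the following consequence of monotonicity. Let finitely many points $x_j$ lie in the unit ball, and put $D_j=\|Wx_j\|$ and $G_j=\langle Wx_j,x_j\rangle$. If $x=\sum a_jx_j$ with $a_j\ge0$ and $\sum a_j\le1$, then for $0<h\le1$
$$\|Wx\|\le c\,\omega_b(h)+\Big(1+\frac{\|x\|}h\Big)\sum_ja_jD_j+\frac1h\sum_ja_jG_j.\tag{11}$$
To prove this, assume $Wx\ne0$ and put $\nu=Wx/\|Wx\|$ and $u=x-h\nu$. Average the inequalities $\langle Wu-Wx_j,u-x_j\rangle\ge0$ with weights $a_j$, together with $\langle Wu,u\rangle\ge0$ with weight $1-\sum a_j$. The result is
$$h\langle Wu,\nu\rangle\le\|u\|\sum_ja_jD_j+\sum_ja_jG_j,$$
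and (11) follows from $\|Wx-Wu\|\le c\,\omega_b(h)$.

For $\lambda>0$ and large $J$, let
$$\mathcal J(\lambda)=\{j\in[J,3J/2]:\ \theta_j>\lambda J^{-2b}\}.$$
We claim that
$$\#\mathcal J(\lambda)\le c\lambda^{-n/2}\log J\qquad(1/J\le\lambda\le1).\tag{12}$$

For each $j\in\mathcal J(\lambda)$ choose $x_j$ with $2^{-j-1}<\|x_j\|\le2^{-j}$ and $\|x_j\|D_j^2>\lambda J^{-2b}G_j$. Since $G_j\ge\eta\|x_j\|^2$, we obtain
$$J^{-b}(\eta\lambda\|x_j\|)^{1/2}\le D_j\le cJ^{-b}\|x_j\|^{1/2},\qquad G_j\le c\|x_j\|^2/\lambda.\tag{13}$$
Divide $\mathcal J(\lambda)$ into at most $c\log J$ classes, according to the residue of $j$ modulo $\lceil4\log_2J\rceil$ and the position and sign of a coordinate of $x_j$ of largest absolute value. Within one class, after permuting and reflecting coordinates,
$$x_j=\rho_j(1,u_j),\qquad u_j\in[-1,1]^{n-1},\qquad c2^{-j}\le\rho_j\le2^{-j},$$
and $\rho_j\ge cJ^4\rho_l$ for $j<l$. By Lemma 2.2(i), it suffices to show that these $u_j$ are $\delta\lambda$-convexly separated for a fixed $\delta\in(0,1)$ and all large $J$.

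Suppose that $u_l$ is within $\delta\lambda$ of the convex hull of its predecessors. Then there is $x=\sum_{j<l}a_jx_j$ with
$$a_j\ge0,\qquad\sum_ja_j\rho_j=\rho_l,\qquad\|x-x_l\|\le h:=\delta\lambda\rho_l.$$
In particular $\sum a_j\le1$ and $\|x\|\le c\rho_l$. By (13),
$$\sum_ja_jD_j\le\rho_l\max_{j<l}\frac{D_j}{\rho_j}\le cJ^{-b-2}\rho_l^{1/2},\qquad\sum_ja_jG_j\le\rho_l\max_{j<l}\frac{G_j}{\rho_j}\le\frac{c\rho_l2^{-J}}\lambda.$$
Also $\omega_b(h)\le cJ^{-b}h^{1/2}$, because $b>0$ and $h\le2^{-J}$.

Insert these bounds into (11), use $D_l\le\|Wx\|+c\,\omega_b(h)$, and divide by $J^{-b}(\lambda\rho_l)^{1/2}$. Since $\lambda\ge1/J$ and $\rho_l\ge c2^{-3J/2}$, the lower bound in (13) yields
$$\sqrt\eta\le c\sqrt\delta+\frac c\delta\Big(J^{-1/2}+J^{b+5/2}2^{-J/4}\Big).$$
This is false for a small fixed $\delta$ and all large $J$. So (12) holds.

By (5), $\mathcal J(\lambda)$ is empty when $\lambda$ exceeds some constant $c_1$. It shrinks as $\lambda$ grows and never has more than $J$ elements. Therefore
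$$\sum_{J\le j\le3J/2}\theta_j=J^{-2b}\int_0^{c_1}\#\mathcal J(\lambda)\,d\lambda\le cJ^{-2b}\log J\int_0^{c_1}\min\{J,\lambda^{-n/2}\}\,d\lambda\le cJ^{1-2/n-2b}\log^2J.$$
The exponent of $J$ is negative, so we may sum over $J=(3/2)^i$. □

**Lemma 3.6.** *Let $H=\mathbb R^n$, $n\ge2$, and $b=1/2-1/n$. There are a boundedly $\omega_b$-continuous mapping $F$ and points $x^k$ satisfying the hypotheses of Lemma 3.3.*

*Proof.* Write $\omega=\omega_b$. Choose $h_0<1$ so small that on $(0,h_0]$ the defining formula for $\omega$ holds, $r^{2/3}\le\omega(r)\le r^{1/2}$, and both $\omega(r)/r^{1/2}$ and $\psi(r)/r^{1/3}$ are nondecreasing.

Split the positive integers into consecutive groups $E_1,E_2,\dots$ with $\#E_i=4^i$. For $k\in E_i$ put $\lambda_k=c_{n-1}4^{-2i/n}\le1/8$. Lemma 2.2(ii) gives points $u_k$ in the unit ball of $\mathbb R^{n-1}$ and unit vectors $\nu_k$ such that $\langle\nu_k,u_k-u_j\rangle\ge\lambda_k$ whenever $j<k$ lie in the same group. Define
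$$h_k=\begin{cases}\lambda_k^4h_{k-1}^2,&k\text{ is the first index of a group},\\ \lambda_k^4h_{k-1},&\text{otherwise},\end{cases}\qquad\rho_k=\frac{h_k}{\lambda_k},\qquad x^k=\rho_k(1,u_k).$$
Then
$$\omega(h_k)\le\lambda_k^2\,\omega(h_{k-1}),\qquad\psi(h_k)\le\lambda_k^{4/3}\psi(h_{k-1}),\qquad\rho_k\le\lambda_k^3h_{k-1}.\tag{14}$$
Thus $\{h_k\}$ is sparse, and the first two conditions in (9) hold with $e=(1,0)$.

Define linear mappings $A_k:\mathbb R\times\mathbb R^{n-1}\to\mathbb R^2$, of norm at most $4$, and monotone mappings $W_k$ by
$$A_k(\xi,v)=\big(3\xi,\ \langle\nu_k,v-\xi u_k\rangle+\lambda_k\xi\big),\qquad W_kx=\omega(h_k)A_k^*B_{3/\lambda_k}(A_kx/h_k).$$
Let $F$ be given by (10). It remains to estimate $\mu(x^j,0)$.

Consider the point
$$(\sigma,\zeta)=\frac{A_kx^j}{h_k}=\frac{\rho_j}{h_k}\big(3,\ \langle\nu_k,u_j-u_k\rangle+\lambda_k\big).$$
It always satisfies $\zeta\le\sigma$. If $j=k$, it equals $(3/\lambda_k,1)$. If $j>k$, then $\sigma\le1$ by (14). If $j<k$ lie in the same group, then $\zeta\le0$. In these three cases $\langle W_kx^j,x^j\rangle=0$ by Lemma 3.4(iii).

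The remaining indices are $k\ge k'$, where $k'$ begins the group following that of $j$. For them,
$$\sum_{k\ge k'}\|W_kx^j\|\le c\,\omega(h_{k'})\le ch_{k'-1}\le c\rho_j.$$
Consequently,
$$\langle Fx^j-F0,x^j\rangle\le c\rho_j^2.\tag{15}$$

By Lemma 3.4(iv), $\|W_jx^j\|\ge\omega(h_j)/2$. The other terms of $Fx^j-F0$ are $o(\omega(h_j))$, since (10), (14) and $h_j\le\lambda_j^4$ give
$$\|x^j\|\le2\lambda_j^{1/3}\omega(h_j),\qquad\sum_{k<j}\|W_kx^j\|\le\frac{c\rho_j}{\psi(h_{j-1})}\le c\lambda_j^{1/3}\omega(h_j),\qquad\sum_{k>j}\|W_kx^j\|\le c\lambda_j^2\,\omega(h_j).$$
Together with (15), this shows that for large $j$
$$\frac{\rho_j}{\mu(x^j,0)}\ge\frac{c\,\omega(h_j)^2}{\rho_j}=c\lambda_j\Big(\log\frac1{h_j}\Big)^{-2b}.$$

Let $R_i$ be the value of $\log(1/h_k)$ at the last index of $E_i$. Then $R_i\le2R_{i-1}+ci4^i$, so $R_i\le ci4^i$. Since $2b=1-2/n$, for large $i$ we get
$$\sum_{j\in E_i}\frac{\rho_j}{\mu(x^j,0)}\ge c\,4^{i(1-2/n)}(i4^i)^{-2b}=c\,i^{-2b}.$$
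As $2b<1$, the series in (9) diverges. □

We can now state the main theorem. Call a modulus $\omega$ *admissible* if the scheme with rule (A) and $x^0\in C$ converges strongly to $p_*$ for every strongly monotone, boundedly $\omega$-continuous $F$, every family $\{T_i\}$, and all further choices in Steps 1 and 2. Call it *admissible for gradients* if this holds whenever $F$ is, in addition, the gradient of a convex function.

**Theorem 3.7.**

(i) *If $H=\mathbb R^n$ with $n\ge2$, then $\omega_b$ is admissible if and only if $b>1/2-1/n$.*

(ii) *If $\dim H=\infty$, then $\omega$ is admissible if and only if $\mathcal I_2(\omega)<\infty$.*

(iii) *If $\dim H\ge2$, then $\omega$ is admissible for gradients if and only if $\mathcal I_{3/2}(\omega)<\infty$.*

(iv) *If $H=\mathbb R$, then $\omega$ is admissible if and only if $\mathcal I_1(\omega)<\infty$.*

*Whenever one of these conditions fails, there is a corresponding example with $m=1$ in which the iterates converge to a feasible point different from $p_*$.*

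*Proof.* (i) Sufficiency follows from Lemmas 3.2 and 3.5. Necessity follows from Lemmas 3.3 and 3.6, since decreasing $b$ enlarges the class of mappings.

(ii) By (5), $1/\mu(x,x^0)\le c\,\psi(\|x-x^0\|)^{-2}$ near $x^0$. So Lemma 3.2 gives sufficiency, in any dimension.

If $\mathcal I_2(\omega)=\infty$, take $\{h_k\}$ from Lemma 2.3 with $q=2$, and orthonormal vectors $e,e_1,e_2,\dots$. In (10), put
$$A_kx=(\langle x,e\rangle,\langle x,e_k\rangle),\qquad W_kx=\omega(h_k)A_k^*B_1(A_kx/h_k),\qquad x^k=h_k(e+e_k).$$
By Lemma 3.4, $W_kx^j=0$ for $k\ne j$, while $W_jx^j\perp x^j$ and $\|W_jx^j\|\ge\omega(h_j)/2$. Hence $h_j/\mu(x^j,0)\ge\omega(h_j)^2/(8h_j)$, and Lemma 3.3 applies.

(iii) For sufficiency we adapt the usual proof of the Baillon–Haddad inequality [3]. Let $x^0=0$, $F=\nabla f$ and $g(u)=f(u)-f(0)-\langle F0,u\rangle\ge0$. For small $x\ne0$, put $D=\|\nabla g(x)\|$ and $G=\langle\nabla g(x),x\rangle\ge g(x)$. Define $h$ by $h\omega(h)=G$. Then
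$$0\le g\big(x-h\nabla g(x)/D\big)\le G-hD+ch\omega(h).$$
So $D\le c\,\omega(h)$ and $1/\mu(x,0)=D^2/G\le c/\psi(h)$.

The increasing function $\varrho(r)=(r\omega(r)/\eta)^{1/2}$ satisfies $\varrho(h)\ge\|x\|$. Therefore $1/\mu(x,0)\le\phi(\|x\|)$, where $\phi=c/(\psi\circ\varrho^{-1})$ is nonincreasing. Concavity of $\omega$ gives $\varrho'\le(\eta\psi)^{-1/2}$ almost everywhere. Hence
$$\int_0^{\varrho(1)}\phi(r)\,dr\le c\int_0^1\psi(r)^{-3/2}dr=c\,\mathcal I_{3/2}(\omega),$$
and Lemma 3.2 applies.

Conversely, suppose that $\mathcal I_{3/2}(\omega)=\infty$. Take $\{h_k\}$ from Lemma 2.3 with $q=3/2$, and orthonormal vectors $e,e'$. Put
$$\rho_k=\sqrt{h_k\omega(h_k)},\quad x^k=\rho_ke,\quad v_k=\frac{h_k}{\rho_k}e+e',\quad W_kx=\omega(h_k)\,\kappa\Big(\frac{2\langle v_k,x\rangle}{h_k}-1\Big)v_k.$$
The $v_k$ are bounded, $\rho_{k+1}\le\rho_k/64$, and each $W_k$ is the gradient of a convex function. So (10) defines a gradient.

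Since $\langle v_k,x^j\rangle/h_k=\rho_j/\rho_k$, we have $W_kx^j=0$ for $k<j$ and $W_kx^j=\omega(h_k)v_k$ for $k\ge j$. Thus
$$\langle Fx^j-F0,x^j\rangle=\rho_j^2+\rho_j\sum_{k\ge j}\rho_k\le3\rho_j^2,\qquad\|Fx^j-F0\|\ge\omega(h_j).$$
Hence $\rho_j/\mu(x^j,0)\ge\omega(h_j)^{3/2}h_j^{-1/2}/3$, and Lemma 3.3 applies.

(iv) On the line, $1/\mu(x,x^0)=|Fx-Fx^0|/|x-x^0|$, so Lemma 3.2 applies with $\phi=c/\psi$. If $\mathcal I_1(\omega)=\infty$, apply Lemma 3.3 to $Fx=1+x+\omega(x_+)$ and $x^k=16^{-k}$. □

For unrestricted $x^0$, the hypothesis of [5] cannot be weakened to any other modulus. In infinite dimension it cannot be made local either.

**Theorem 3.8.** *Use rule (A).*

(i) *The scheme converges strongly to $p_*$ for all strongly monotone, boundedly $\omega$-continuous $F$ and all other data if and only if $\omega(r)/r$ is bounded. If it is unbounded, there is one problem on $\mathbb R$ for which the scheme fails for every $\{t_k\}$ satisfying (t) and a nonempty open set of pairs $(x^0,x^1)$.*

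(ii) *Fix $\{S_k\}$ and $x^0$, and suppose that $C$ is not a singleton. The scheme converges strongly to $p_*$ for all strongly monotone, locally Lipschitzian $F$, all $x^1$ and all $\{t_k\}$ if and only if $\{y^k\}$ converges in norm. Otherwise it fails for the gradient of a $C^\infty$ function.*

*Proof.* (i) If $\omega(r)/r$ is bounded, then $F$ is boundedly Lipschitzian, and convergence is [5, Theorem 3.3].

Otherwise put $a_k=-4^{-k}$ and $M_k=4^{k+2}$. Choose $0<\ell_k\le4^{-k-1}$ with $\omega(\ell_k)\le1$ and $M_k\ell_k\le2^{-k}\omega(\ell_k)$. Let $I_k=[a_k,a_k+\ell_k]$ and
$$Fx=x-1-\sum_kM_k\ell_k\Big(1-\kappa\Big(\frac{x-a_k}{\ell_k}\Big)\Big).$$
The $k$-th summand has modulus of continuity at most $2^{-k}\omega$. So $F$ is strongly monotone and boundedly $\omega$-continuous. Its slope on $I_k$ exceeds $M_k$, and $-3<F<0$ on $[a_1,0]$.

Define a continuous function $S$ by $Sx=x$ for $x\ge0$, $S(a_k)=a_{k+1}$ and $S(a_k/2)=a_{k+1}+\ell_{k+1}$. Interpolate affinely between consecutive nodes, and use slope one to the left of $a_1$. All slopes lie in $(0,1]$, and $Sx>x$ for $x<0$. Thus $T_1=2S-I$ is nonexpansive, $C=[0,\infty)$ and $p_*=1$. With $s=1$ and $\alpha_k=1/2$ we have $S_k=S$.

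If $y^k<x^k$ lie in $I_k$, then $\mu_k\le1/M_k$ and
$$y^k<z^k\le a_k+\ell_k+3/M_k\le a_k/2.$$
So $y^{k+1}<x^{k+1}$ lie in $I_{k+1}$. Hence $x^k\to0\ne p_*$ for all $x^0<x^1$ in $I_1$. For a general $H$, extend $F$ and $T_1$ by the identity on the orthogonal complement of a line.

(ii) Suppose that $\{y^k\}$ converges in norm and $x^k\not\to p_*$. By Lemma 3.1, $\{x^k\}$ has the same limit as $\{y^k\}$, and $\sum\gamma_k<\infty$. Local Lipschitz continuity and (5) give $\inf\mu_k>0$, which contradicts (t).

Now suppose that $\{y^k\}$ does not converge in norm. Its distance to each point of $C$ is nonincreasing. By (S) and Opial's lemma [3], it converges weakly to some $\bar y\in C$. Take $p\in C\setminus\{\bar y\}$ and let $Q$ be the segment $[\bar y,p]$. Then $\delta:=\inf_k\mathrm{dist}(y^k,Q)>0$, since otherwise a subsequence, and hence the whole sequence, would converge in norm to a point of $Q$.

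The projections $q_k=P_Qy^k$ depend continuously on the scalars $\langle y^k,p-\bar y\rangle$, so $q_k\to\bar y$. Hence $\nu_k=(y^k-q_k)/\|y^k-q_k\|$ tends weakly to zero. Let $\varphi$ be a nonnegative convex $C^\infty$ function vanishing exactly on $(-\infty,0]$. For numbers $M_k>0$, put
$$g(x)=\sum_kM_k\,\varphi\big(\langle x-q_k,\nu_k\rangle-\delta/2\big),\qquad Fx=x-p+\nabla g(x).$$
On any ball of radius $\delta/4$ only finitely many terms are nonzero, so $g$ is convex and $C^\infty$. It vanishes near $Q$. Thus $Fx=x-p$ on $Q$, and $p_*=p$.

By convexity, $\|\nabla g(y^k)\|\,\|y^k-\bar y\|\ge g(y^k)\ge M_k\varphi(\delta/2)$. By (5), we can therefore choose $M_k$ so large that $\mu(x,y^k)\le2^{-k-1}$ for all $x\in Q$. Start at $x^1=\bar y$. The iterates stay in $Q$ and satisfy $x^{k+1}-p=(1-\gamma_k)(x^k-p)$. Hence $\|x^k-p\|\ge\|\bar y-p\|/2$ for all $k$. □

Both failures disappear when the points $y^k$ are kept away from the iterates.

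**Theorem 3.9.** *Let $F:H\to H$ be any strongly monotone mapping. Under rule (C), or under rule (B) with $x^0\notin C$, the sequence $\{x^k\}$ converges strongly to the generalized solution $p_*$. In particular, it converges to the solution of* (1) *whenever one exists.*

*Proof.* The points $y^k$ take at most two values, so Lemma 3.1 applies. If convergence failed, we would have $\liminf\|x^k-y^k\|=0$. Under (C) this is impossible, because $\|x^k-y^k\|\ge\|x^0-x^1\|/2$. Under (B) it would make $x^0$ a cluster point of $\{x^k\}$, and hence a point of $C$. □

**Remark 3.10.** 1. Let $\dim H\ge2$ and $x^0\in C$. By Theorem 3.7, the Hölder modulus $r^\nu$, $0<\nu\le1$, is admissible exactly for $\nu>1/2$, and admissible for gradients exactly for $\nu>1/3$. The dimension appears only in the logarithmic factor.

2. The example in Theorem 3.8(i) also defeats the method of [10], applied to the mapping $S$, because its step is at most $t_k\mu(x^k,y^k)$.

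3. The failure in Theorem 3.8(ii) does occur. Hundal [11] constructed two intersecting closed convex sets in $\ell^2$ whose alternating projections do not converge in norm. Multiply both sets by $\mathbb R$, and take $T_i=2P_{C_i}-I$, $\alpha_k=1/2$ and singleton blocks.

4. Admissibility concerns all constraints and all sequences $\{t_k\}$, and Lemma 3.3 chooses both. For a prescribed family or a prescribed $\{t_k\}$, less continuity may suffice. For non-gradient mappings in $\mathbb R^n$, $n\ge2$, we have determined the threshold on the scale $\omega_b$, but not a criterion for every modulus.

## 4. Applications and an explicit computation

### 4.1 Networked systems

In the resource allocation model of [5, Section 4.1], one maximizes a sum $f=\sum_if_{(i)}$ of concave utilities over $\bigcap_i\mathrm{Fix}(T_i)$. There, each utility is strongly concave and has a boundedly Lipschitzian gradient.

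Assume only that the utilities are finite, continuous and concave on $H$, and that their sum is strongly concave. Let $Fx$ be any subgradient of $-f$ at $x$. The maximizer satisfies (3), so the scheme with rule (C) converges strongly to it. This covers, for example, utilities with piecewise linear congestion charges. After $Fx^0$ and $Fx^1$ are stored, each iteration evaluates $F$ and $S_k$ once, whereas rule (A) evaluates each of them twice.

### 4.2 Convex optimization and an explicit example

The failure at the exponent $1/3$ can be seen in closed form. On $\mathbb R^2$, let
$$f(\xi,\zeta)=\frac25\xi+\frac{\xi^2+\zeta^2}2+\frac34\big(\zeta+\xi_+^{3/2}\big)_+^{4/3}.$$
This function is strongly convex, and $F=\nabla f$ is $\frac13$-Hölder on bounded sets. Take $m=s=1$, $T_1(\xi,\zeta)=(\xi,-\zeta)$ and $\alpha_k=1/2$. Then $C$ is the horizontal axis, $S_k=P_C$ and $p_*=(-2/5,0)$.

For $x^0=0$ and $x=(\xi,0)$ with $\xi>0$,
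$$Fx=\Big(\frac{25\xi+4}{10},\ \sqrt\xi\Big),\qquad\mu(x,0)=\frac{10\xi}{25\xi+4}.$$
Thus, for any $x^1$ on the positive horizontal axis, rule (A) reduces to
$$x^{k+1}=(1-t_k)x^k.$$
For every $\{t_k\}$ satisfying (t), the iterates tend to the origin, which is not the minimizer. For instance, $x^1=(1,0)$ and $t_k=1/(k+1)$ give exactly $x^k=(1/k,0)$. With the same data, rule (C) converges to $(-2/5,0)$ by Theorem 3.9.

## 5. Conclusion

The continuity needed by the secant step (2) depends on where its second point lies. An auxiliary orbit with an arbitrary start requires the Lipschitz modulus. A feasible stationary point requires less, and in $\mathbb R^n$, $n\ge2$, the borderline on the logarithmic scale is $r^{1/2}(\log(1/r))^{1/n-1/2}$, at which convergence can still fail. With one infeasible stationary point, or the farther of two distinct ones, strong monotonicity on $H$ is enough.
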